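\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\MS}{\textsc{Monotone 3-Sat}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\Ind}{Ind}

\title{\MS-$\{(3,1),(1,2)\}$ is NP-complete:\\ classifying mixed appearance patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variable has \emph{pattern} $(p,q)$ if it appears $p$ times unnegated and $q$ times negated. We prove that \MS, with three distinct variables per clause and no repeated clauses, is NP-complete when every variable has pattern $(3,1)$ or $(1,2)$. None of these four numbers can be lowered.

This is the missing case in a classification of all finite sets $S$ of permitted patterns. Let $P$ and $Q$ be the largest first and second coordinates among the patterns in $S$ that have no zero coordinate. We show that the problem is NP-complete if $PQ\ge5$ or $(2,2)\in S$. For every other $S$ all instances are satisfiable, where the case $\{P,Q\}=\{1,4\}$ is quoted from a preprint of de Haan and Van Santvliet. Thus the pattern $(2,2)$, shown to be hard by Döcker, is the only exception to a product rule.

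For patterns up to $(3,1)$ we prove a sharp lower bound: if no clause is emptied, making an instance unsatisfiable takes at least six deletions of literals, with negative literals counted twice. Finally, we give an unsatisfiable instance of \MS-$(2,2)$ with 66 variables, down from 198, and a reduction from \textsc{3-Sat}-$(2,2)$ that turns $n$ variables into $4n+9$. Our proofs do not need a computer.
\end{abstract}

\section{Introduction}

Variants of \textsc{3-Sat} with few appearances per variable are standard starting points for reductions, and every further restriction that preserves hardness makes them easier to use. In \MS, each clause consists of three distinct variables that are all unnegated or all negated. We call $(p,q)$ the \emph{pattern} of a variable that appears $p$ times unnegated and $q$ times negated. Döcker~\cite{doecker19} proved that \MS{} is NP-complete if every variable has pattern $(2,2)$. We ask how far hardness results of this kind can be pushed when different variables may have different patterns. Table~\ref{tab} lists the boundary cases.

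\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Permitted patterns & Status & Source\\
\hline\hline
$(2,1)$, $(1,2)$ & always satisfiable & \cite{tovey84}\\
$(3,1)$ & always satisfiable & \cite{dehaan26}; strengthened in Thm.~\ref{thm:defect}\\
$(4,1)$ & always satisfiable & \cite{dehaan26}\\
\hline
$(5,1)$ & NP-complete & \cite{darmann21}\\
$(2,2)$ & NP-complete & \cite{doecker19}; see also Section~\ref{sec:small}\\
$(3,1)$, $(1,3)$ & NP-complete & \cite{darmann21}\\
$(3,1)$, $(1,2)$ & NP-complete & Thm.~\ref{thm:main}\\
\hline
\end{tabular}
\caption{\MS{} with restricted patterns. Exchanging the two coordinates in all patterns of a row gives an equivalent problem.}
\label{tab}
\end{table}

By a theorem of Tovey~\cite[Thm.\,2.4]{tovey84}, a formula with three distinct variables per clause and at most three appearances per variable is satisfiable. Without monotonicity, each of the patterns $(2,2)$ and $(3,1)$ already gives an NP-complete problem~\cite{berman03,darmann21}; see also Zhang, Peitl and Szeider~\cite{zhang24}. The monotone problem behaves differently. Darmann and Döcker~\cite{darmann21} proved hardness for the pattern $(k,1)$ with $k\ge5$, while de Haan and Van Santvliet~\cite{dehaan26} show that all instances with $k\le4$ are satisfiable. The closest earlier result on mixed patterns is also from~\cite{darmann21}: the problem is NP-complete if both $(3,1)$ and $(1,3)$ are permitted. These results leave open what happens if $(3,1)$ or $(4,1)$ is combined with $(1,2)$.

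We show that $(3,1)$ and $(1,2)$ together give an NP-complete problem. This leads to a simple criterion for arbitrary finite sets of patterns (Theorem~\ref{thm:class} and Corollary~\ref{cor:class}). The satisfiability of all instances with patterns up to $(4,1)$ is taken from the preprint~\cite{dehaan26}. We have not verified its proof, and we use it only in Corollary~\ref{cor:class}. In particular, our classification for at most four appearances per variable is independent of it.

Two further results concern the construction in~\cite{doecker19}. It is built around an unsatisfiable formula whose only short clauses are one positive and two negative 2-clauses. We prove a sharp lower bound on the number of missing literals which shows that no such formula exists for the pattern $(3,1)$. For the pattern $(2,2)$, the construction uses six copies each of two gadgets found by computer search. We show that a single copy of the smaller gadget suffices, and obtain an unsatisfiable instance of one third the size.

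Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:construction} contains the new hardness result, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:class} the classification. In Section~\ref{sec:small} we return to the pattern $(2,2)$. The appendix has a short proof for the gadget that we borrow from~\cite{doecker19}, and a listing of the small instance.

\section{Preliminaries}\label{sec:prelim}

A clause is a nonempty set of literals on distinct variables, and a $k$-clause has $k$ literals. A clause is \emph{positive} if none of its variables is negated and \emph{negative} if all are. A formula is a finite set of clauses, so no clause is repeated. It is \emph{monotone} if each of its clauses is positive or negative. We write $(p,q)\le(p',q')$ if $p\le p'$ and $q\le q'$. For a fixed finite set $S$ of patterns we consider the following problem, which clearly belongs to NP.

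\begin{center}
\fbox{\parbox{.93\textwidth}{
\MS-$S$\\
{\bf Input.} A monotone formula of 3-clauses in which the pattern of every variable belongs to $S$.\\
{\bf Question.} Is the formula satisfiable?
}}
\end{center}

We omit the braces if $S$ has one element. The problem \textsc{3-Sat}-$(2,2)$ is defined in the same way, without monotonicity. Let
\[
S^+:=\{(p,q)\in S\mid p\ge1,\ q\ge1\}.
\]
A monotone formula of 3-clauses is \emph{$S$-bounded} if the pattern of each variable is at most some member of $S^+$.

\medskip\noindent{\bf Remark.} Negating all literals preserves monotonicity and satisfiability, and it exchanges the coordinates of every pattern. We refer to this as \emph{symmetry}.

\medskip\noindent{\bf Enforcers.} An enforcer is a formula with distinguished variables, its \emph{arguments}. Its other variables are \emph{internal} and are new each time the enforcer is used. It \emph{forces} a clause if all of its satisfying assignments satisfy that clause. Both of our constructions use the cycle of implications in the enforcer of Berman, Karpinski and Scott~\cite{berman03}, written here with a separate variable for each literal.

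\begin{lem}\label{lem:cycle}
The following clauses, with indices modulo $3$, are jointly unsatisfiable:
\[
\{a_1,a_2,a_3\},\quad\{b_1,b_2,b_3\},\quad \{\ol{a_i},\ol{b_i}\},\quad\{b_i,a_{i+1}\}\qquad(i=1,2,3).
\]
\end{lem}
\begin{proof}
By the first clause some $a_i$ is true. Whenever $a_i$ is true, $b_i$ is false and $a_{i+1}$ is true. Hence $b_1,b_2,b_3$ are all false, contrary to the second clause.
\end{proof}

\section{Construction of an unsatisfiable instance with patterns $(3,1)$ and $(1,2)$}\label{sec:construction}

We build four enforcers. Each forces a 2-clause, and they differ in how many appearances of their arguments they use up. The goal is to force a positive 2-clause in such a way that one argument appears only once. The first two enforcers are signed versions of a non-equality gadget of Darmann and Döcker~\cite[Sec.\,3.1]{darmann19}. Let
\[
\mathcal A(a,b):=\bigl\{\{a,b,t_1\},\{a,b,t_2\},\{a,b,t_3\},\{\ol{t_1},\ol{t_2},\ol{t_3}\}\bigr\}.
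\]
Some $t_i$ must be false, so $\mathcal A(a,b)$ forces $\{a,b\}$. Both arguments have pattern $(3,0)$, and each $t_i$ has pattern $(1,1)$. Next, let
\[
\mathcal B(a,b):=\mathcal A(s_1,s_2)\cup\bigl\{\{\ol{s_1},\ol{w_1},\ol{w_2}\},\{\ol{s_2},\ol{w_1},\ol{w_2}\},\{w_1,a,b\},\{w_2,a,b\}\bigr\}.
\]
Some $s_i$ must be true, and therefore some $w_j$ is false. Hence $\mathcal B(a,b)$ also forces $\{a,b\}$, but now the arguments have pattern $(2,0)$. Each $s_i$ has pattern $(3,1)$ and each $w_j$ has pattern $(1,2)$.

The appearance that we have saved leaves room for the two 3-clauses of Lemma~\ref{lem:cycle}. Let
\begin{align*}
\mathcal C(u,v):={}&\mathcal B(b_1,a_2)\cup\mathcal B(b_2,a_3)\cup\mathcal B(b_3,a_1)\cup\bigl\{\{a_1,a_2,a_3\},\{b_1,b_2,b_3\}\bigr\}\\
&\cup\bigl\{\{\ol{a_1},\ol{b_1},\ol u\},\{\ol{a_2},\ol{b_2},\ol u\},\{\ol{a_3},\ol{b_3},\ol v\}\bigr\}.
\end{align*}
A satisfying assignment with $u$ and $v$ both true would satisfy all clauses of Lemma~\ref{lem:cycle}. Thus $\mathcal C(u,v)$ forces $\{\ol u,\ol v\}$. Every $a_i$ and $b_i$ has pattern $(3,1)$, while $u$ and $v$ have patterns $(0,2)$ and $(0,1)$, respectively. The last enforcer is
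\[
\mathcal D(c,d):=\mathcal C(u,v)\cup\mathcal B(v,c)\cup\bigl\{\{u,c,d\}\bigr\}.
\]
If $c$ and $d$ are false, then the last clause makes $u$ true and $\mathcal B(v,c)$ makes $v$ true, which $\mathcal C(u,v)$ forbids. So $\mathcal D(c,d)$ forces $\{c,d\}$. Here $u$ has pattern $(1,2)$ and $v$ has pattern $(2,1)$. In summary:

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Enforcer & Forces & Patterns of arguments & Internal variables & Clauses\\
\hline\hline
$\mathcal A(a,b)$ & $\{a,b\}$ & $(3,0)$, $(3,0)$ & 3 & 4\\
$\mathcal B(a,b)$ & $\{a,b\}$ & $(2,0)$, $(2,0)$ & 7 & 8\\
$\mathcal C(u,v)$ & $\{\ol u,\ol v\}$ & $(0,2)$, $(0,1)$ & 27 & 29\\
$\mathcal D(c,d)$ & $\{c,d\}$ & $(3,0)$, $(1,0)$ & 36 & 38\\
\hline
\end{tabular}
\end{center}

The pattern of every internal variable is at most $(3,1)$ or equal to $(1,2)$. Now consider
\[
\mathcal U:=\bigl\{\{\ol{d_1},\ol{d_2},\ol{d_3}\}\bigr\}\cup\bigcup_{i=1}^3\bigl\{\{\ol{c_{i1}},\ol{c_{i2}},\ol{c_{i3}}\}\bigr\}\cup\bigcup_{i,j=1}^3\mathcal D(c_{ij},d_i).
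\]
The twelve variables $d_i$ and $c_{ij}$ have pattern $(3,1)$. A satisfying assignment would set some $d_i$ false and, for this $i$, some $c_{ij}$ false. This contradicts $\mathcal D(c_{ij},d_i)$. We have proved the following.

\begin{prop}\label{prop:U}
There is an unsatisfiable $\{(3,1),(1,2)\}$-bounded formula with $336$ variables and $346$ clauses.
\end{prop}

It remains to pass from one example to hardness, and from bounded to exact patterns. The next lemma does this for every $S$. Its first two steps are the arguments of Tovey~\cite{tovey84} and of Kratochv\'il, Savick\'y and Tuza~\cite{kst93} in monotone form. For $S=\{(2,2)\}$, such a jump from trivial to NP-complete was shown in~\cite[Thm.\,4]{darmann19}.

\begin{lem}\label{lem:jump}
Let $S$ be a finite set of patterns. If some $S$-bounded formula is unsatisfiable, then \MS-$S$ is NP-complete.
\end{lem}
\begin{proof}
Fix an unsatisfiable $S$-bounded formula $U$ that is minimal under inclusion. By Tovey's theorem some variable appears at least four times in $U$. By symmetry we may therefore assume that $S^+$ has a member $(p,q)\ge(2,1)$. We reduce from \textsc{3-Sat} in three steps. Each runs in polynomial time and yields an equisatisfiable formula.

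\emph{Step 1.} For each variable $z$, with $k$ appearances say, introduce new variables $a_1,b_1,\dots,a_k,b_k$ and the clauses $\{a_i,b_i\}$ and $\{\ol{b_i},\ol{a_{i+1}}\}$, with indices modulo $k$. If $a_{i+1}$ is true, then $b_i$ is false and $a_i$ is true. It follows that these clauses hold exactly when all $a_i$ have one truth value and all $b_i$ have the other. Replace the $i$th appearance of $z$ by the literal $a_i$ if it is unnegated, and by the literal $b_i$ if it is negated. The formula is now monotone, and all patterns are at most $(2,1)$.

\emph{Step 2.} Being unsatisfiable, $U$ contains a positive and a negative clause. For each 2-clause $K$ from Step~1, take a copy of $U$ on new variables, remove from it a clause $C$ of the same sign as $K$, and add one literal of $C$ to $K$. By minimality, $U\setminus\{C\}$ is satisfiable. Each of its satisfying assignments makes all literals of $C$ false. So the extended clause imposes the same condition as $K$. No variable of the copy exceeds its pattern in $U$, and hence the new formula $F$ is $S$-bounded.

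\emph{Step 3.} Let $r=\max(p,q)$, and let $W$ consist of the clauses
\[
\{f_i,g_i,h_{i+j}\}\quad(0\le j<p)\qquad\text{and}\qquad\{\ol{f_i},\ol{g_i},\ol{h_{i+j}}\}\quad(0\le j<q)
\]
for all $i\in\mathbb Z_r$. These clauses are distinct, and all variables of $W$ have pattern $(p,q)$. Take three disjoint copies of $F$, and write $z,z',z''$ for the copies of a variable. Choose for each $z$ a target pattern in $S^+$ that is at least its present pattern. For each unnegated appearance that $z$ lacks, add a new copy of $W$ in which
\[
\{f_0,g_0,h_0\}\quad\text{is replaced by}\quad\{f_0,g_0,z\},\ \{h_0,z',z''\}.
\]
Setting all $f_i$ and $h_i$ true and all $g_i$ false satisfies this copy, whatever the values of $z,z',z''$. For each negated appearance that $z$ lacks, add a new copy of $W$ in which
\[
\{\ol{f_0},\ol{g_0},\ol{h_0}\}\quad\text{is replaced by}\quad\{\ol{f_0},\ol{g_0},\ol z\},\ \{\ol{h_0},\ol{z'},\ol{z''}\}.
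\]
This copy is satisfied by setting all $f_i$ true and all $g_i$ and $h_i$ false. The variables of $W$ keep their pattern and no clause is repeated. So we obtain an instance of \MS-$S$.
\end{proof}

Proposition~\ref{prop:U} and Lemma~\ref{lem:jump} give our first theorem.

\begin{thm}\label{thm:main}
\MS-$\{(3,1),(1,2)\}$ is NP-complete.
\end{thm}

\section{A lower bound for variables that are negated once}\label{sec:lower}

We now show that, without variables of pattern $(1,2)$, a formula stays satisfiable even if several literals are deleted. For a monotone formula $F$ whose clauses have one, two or three literals, define the \emph{defect}
\[
\delta(F):=\sum_{C\in F\text{ positive}}(3-|C|)\;+\;2\sum_{C\in F\text{ negative}}(3-|C|).
\]

We use the topological version of Hall's theorem, which goes back to Aharoni and Haxell~\cite{aharoni00}. All our simplicial complexes contain the empty face. For a complex $K$, let $\eta(K)$ be the largest $k\in\{0,1,2,\dots,\infty\}$ such that the reduced rational homology $\tilde H_i(K)$ vanishes for all $i\le k-2$. For example, $\eta(\{\emptyset\})=0$, a sphere of dimension $m-1$ has $\eta=m$, and a cone has $\eta=\infty$. We write $K[X]$ for the complex of those faces of $K$ that are contained in $X$.

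\begin{lem}[Meshulam~\cite{meshulam01}]\label{lem:hall}
Let $K$ be a complex whose finite ground set is partitioned into $V_1,\dots,V_m$. If $\eta(K[\bigcup_{i\in I}V_i])\ge|I|$ for every nonempty $I\subseteq\{1,\dots,m\}$, then some face of $K$ contains exactly one element of each $V_i$.
\end{lem}

In this section, a hypergraph $H=(V,E)$ has edges of size one, two or three, and repeated edges are allowed. We call $H$ \emph{light} if every vertex has degree at most $4$ and, for every edge of size three, the degrees of its vertices sum to at most $9$. Let $\Ind(H)$ be the complex of all subsets of $V$ that contain no edge, and put
\[
\eta(H):=\eta(\Ind(H)),\qquad\varphi(H):=2|V|-\sum_{e\in E}(3-|e|).
\]
The next proof uses the deletion and contraction method of Meshulam~\cite{meshulam03}; see Dao and Schweig~\cite{dao15} for related bounds for hypergraphs. What is specific to our setting is the potential $\varphi$.

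\begin{lem}\label{lem:eta}
Every light hypergraph $H$ satisfies $6\eta(H)\ge\varphi(H)$.
\end{lem}
\begin{proof}
We use induction on $|V|+|E|$. The case $V=\emptyset$ is trivial. No operation below increases a degree or creates an edge of size three, so all hypergraphs that arise are light.

If an edge contains another edge, possibly an equal one, delete the former. This does not change $\Ind(H)$ and does not decrease $\varphi$. So assume that no edge contains another. If $\{v\}$ is an edge, then it is the only edge at $v$, and deleting it together with $v$ changes neither $\Ind(H)$ nor $\varphi$. If some vertex lies in no edge, then $\Ind(H)$ is a cone. We may thus also assume that all edges have size two or three and that they cover $V$.

\emph{Case 1: some vertex $v$ lies in two edges of size two.} Obtain $H-v$ by deleting $v$ and all edges at $v$. Obtain $H/v$ by removing $v$ from $V$ and from every edge. The faces of $\Ind(H)$ outside $\Ind(H-v)$ are the sets $\{v\}\cup\sigma$ with $\sigma\in\Ind(H/v)$. The long exact sequence of the pair therefore contains
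\[
\tilde H_i(\Ind(H-v))\longrightarrow\tilde H_i(\Ind(H))\longrightarrow\tilde H_{i-1}(\Ind(H/v)),
\]
and so $\eta(H)\ge\min\{\eta(H-v),\,\eta(H/v)+1\}$. We have
\[
\varphi(H-v)\ge\varphi(H)-2+2,\qquad\varphi(H/v)=\varphi(H)-2-\deg(v)\ge\varphi(H)-6,
\]
and the claim follows by induction.

\emph{Case 2: there is an edge $e$ of size three.} Obtain $H-e$ by deleting the edge $e$. Obtain $H/e$ from $H-e$ by removing the vertices of $e$ from $V$ and from every edge. No edge becomes empty, since $e$ contains no other edge. The faces of $\Ind(H-e)$ outside $\Ind(H)$ are the sets $e\cup\sigma$ with $\sigma\in\Ind(H/e)$. Hence the relative homology of this pair in dimension $i+1$ is $\tilde H_{i-2}(\Ind(H/e))$, and
\[
\tilde H_{i-2}(\Ind(H/e))\longrightarrow\tilde H_i(\Ind(H))\longrightarrow\tilde H_i(\Ind(H-e))
\]
is exact. Thus $\eta(H)\ge\min\{\eta(H-e),\,\eta(H/e)+2\}$. Since
\[
\varphi(H-e)=\varphi(H),\qquad\varphi(H/e)=\varphi(H)-6-\sum_{v\in e}(\deg(v)-1)\ge\varphi(H)-12,
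\]
the claim again follows by induction.

\emph{Case 3: neither of the above holds.} Then the edges form a perfect matching, say with $m$ edges. The complex $\Ind(H)$ is the boundary of the $m$-dimensional cross-polytope, so $\eta(H)=m$, while $\varphi(H)=3m$.
\end{proof}

\begin{thm}\label{thm:defect}
Let $F$ be a monotone formula with clauses of size one, two or three such that
\begin{enumerate}
\item[(i)] the pattern of every variable is at most $(4,1)$, and
\item[(ii)] the variables of any positive 3-clause have at most nine unnegated appearances in total.
\end{enumerate}
If $F$ is unsatisfiable, then $\delta(F)\ge6$. In particular, this holds if all patterns are at most $(3,1)$, and the bound is attained in that case.
\end{thm}
\begin{proof}
Suppose that $\delta(F)\le5$. Set every variable without a negated appearance true and delete its clauses. This does not increase the defect. The negative clauses now partition the set $V$ of remaining variables into sets $V_1,\dots,V_m$, and the positive clauses form a light hypergraph $H$ on $V$.

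For a nonempty set $I\subseteq\{1,\dots,m\}$, let $H_I$ consist of the set $X=\bigcup_{i\in I}V_i$ and the edges contained in it. Then $H_I$ is light and $\Ind(H_I)=\Ind(H)[X]$. As $|X|=3|I|-\sum_{i\in I}(3-|V_i|)$, Lemma~\ref{lem:eta} gives
\[
6\eta(H_I)\ge\varphi(H_I)\ge6|I|-\delta(F)>6(|I|-1).
\]
Hence $\eta(H_I)\ge|I|$. By Lemma~\ref{lem:hall}, some set of variables meets every $V_i$ and contains no positive clause. Setting exactly these variables false satisfies $F$.

The formula $\{\{t_1\},\{t_2\},\{t_3\},\{\ol{t_1},\ol{t_2},\ol{t_3}\}\}$ is unsatisfiable and has defect $6$, and so does $\{\{t\},\{\ol t\}\}$.
\end{proof}

The central gadget $\mathcal M$ of~\cite{doecker19} is unsatisfiable and has defect $1+2\cdot2=5$. So it has no counterpart with patterns up to $(3,1)$. The theorem also limits what enforcers can do in this setting. Fixing a variable to true and simplifying the formula adds at most $2$ to the defect, and fixing it to false adds at most $3$. Fixing two variables cannot empty a 3-clause, and we obtain the following.

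\begin{cor}
Let $F$ be a monotone formula of 3-clauses in which all patterns are at most $(3,1)$. Every assignment to at most two variables that sets at most one of them false extends to a satisfying assignment of $F$.
\end{cor}

The enforcer $\mathcal A(a,b)$ shows that two false values cannot always be prescribed.

\section{The classification}\label{sec:class}

For a finite set $S$ of patterns, let $P$ be the largest first coordinate and $Q$ the largest second coordinate in $S^+$. If $S^+$ is empty, put $P=Q=0$.

\begin{thm}\label{thm:class}
Let $S$ be a finite set of patterns.
\begin{enumerate}
\item[(a)] If $PQ\ge5$ or $(2,2)\in S$, then \MS-$S$ is NP-complete.
\item[(b)] If $PQ\le4$, $(2,2)\notin S$ and $\{P,Q\}\ne\{1,4\}$, then every instance of \MS-$S$ is satisfiable.
\end{enumerate}
\end{thm}
\begin{proof}
By symmetry we may assume that $P\ge Q$.

(a) By Lemma~\ref{lem:jump} it is enough to find an unsatisfiable $S$-bounded formula. If some member of $S$ is at least $(2,2)$, take the instance from~\cite{doecker19} or from Proposition~\ref{prop:66} below. Otherwise $PQ\ge5$, and every member of $S^+$ has a coordinate equal to $1$. If $Q=1$, then $P\ge5$, and we take an unsatisfiable instance of \MS-$(5,1)$, which exists by~\cite{darmann21}. If $Q\ge2$, then $P\ge3$ and $S$ contains $(P,1)$ and $(1,Q)$. In this case we take the formula from Proposition~\ref{prop:U}.

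(b) Satisfy and delete all clauses that contain a variable with only one sign. The remaining formula is $S$-bounded. If $P\le2$, then each of its variables appears at most three times because $(2,2)\notin S$, and Tovey's theorem applies. Otherwise $(P,Q)=(3,1)$, and Theorem~\ref{thm:defect} applies with defect $0$.
\end{proof}

Theorem~\ref{thm:class} covers every $S$ that permits at most four appearances per variable. It also shows that lowering any of the four numbers in Theorem~\ref{thm:main} makes all instances satisfiable.

The only remaining case is $\{P,Q\}=\{1,4\}$. De Haan and Van Santvliet~\cite[Thm.\,3.5]{dehaan26} state that a monotone formula of 3-clauses is satisfiable if every variable appears once negated and at most four times unnegated. After variables with only one sign have been removed repeatedly, this is, up to symmetry, the statement we need.

\begin{cor}[using {\cite[Thm.\,3.5]{dehaan26}}]\label{cor:class}
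For every finite set $S$ of patterns, \MS-$S$ is NP-complete if $PQ\ge5$ or $(2,2)\in S$. Otherwise all of its instances are satisfiable.
\end{cor}

\section{A smaller unsatisfiable instance of \MS-$(2,2)$}\label{sec:small}

We keep one gadget from~\cite{doecker19}. With arguments $r,r'$ and internal variables $y_1,\dots,y_9$, it reads
\begin{align*}
\mathcal G(r,r'):=\bigl\{&\{r,y_1,y_2\},\{r,y_3,y_4\},\{r',y_5,y_6\},\{r',y_7,y_8\},\\
&\{y_1,y_4,y_7\},\{y_2,y_5,y_9\},\{y_3,y_8,y_9\},\\
&\{\ol{y_1},\ol{y_5},\ol{y_8}\},\{\ol{y_1},\ol{y_6},\ol{y_9}\},\{\ol{y_2},\ol{y_3},\ol{y_6}\},\\
&\{\ol{y_2},\ol{y_4},\ol{y_8}\},\{\ol{y_3},\ol{y_5},\ol{y_7}\},\{\ol{y_4},\ol{y_7},\ol{y_9}\}\bigr\}.
\end{align*}
It forces $\{r,r'\}$ by~\cite[Lem.\,1]{doecker19}; Appendix~\ref{app:proof} gives a proof by hand. It is satisfied if exactly $r,y_5,y_7,y_9$ are true. The arguments have pattern $(2,0)$, the variable $y_6$ has pattern $(1,2)$, and all other variables have pattern $(2,2)$.

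Clauses 4--11 of~\cite{doecker19} turn one forced 2-clause into two of the opposite sign. Our observation is that this step can be iterated along a tree, so that one copy of $\mathcal G$ serves an entire formula.

Let $T$ be a rooted tree with root $r$ at depth $0$. Suppose that every inner node has two children, except for one node $u$ of odd depth, which has one child. Each node $v$ gives two variables, called $v$ and $v'$. The formula $\mathcal F_T$ consists of $\mathcal G(r,r')$, the clause $\{u,u',y_6\}$ and, for every node $v$ and every child $w$ of $v$, the clauses
\[
\begin{array}{ll}
\{\ol v,\ol w,\ol{w'}\},\ \{\ol{v'},\ol w,\ol{w'}\}&\text{if $v$ has even depth,}\\[3pt]
\{v,w,w'\},\ \{v',w,w'\}&\text{if $v$ has odd depth.}
\end{array}
\]

\begin{lem}\label{lem:tree}
The formula $\mathcal F_T$ has the following properties.
\begin{enumerate}
\item[(i)] The variables of a leaf have pattern $(2,0)$ if its depth is even and $(0,2)$ if its depth is odd. All other variables have pattern $(2,2)$.
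\item[(ii)] It forces $\{v,v'\}$ for each node $v$ of even depth and $\{\ol v,\ol{v'}\}$ for each node $v$ of odd depth.
\item[(iii)] Every assignment to the leaf variables that gives opposite values to the two variables of each leaf extends to a satisfying assignment.
\end{enumerate}
\end{lem}
\begin{proof}
(i) A variable at even depth appears twice unnegated, in $\mathcal G$ or in the clauses shared with its parent, and once negated for each child. At odd depth the signs are reversed. The clause $\{u,u',y_6\}$ supplies the three missing appearances outside the leaves.

(ii) This holds at the root. If $v$ has even depth and one of $v,v'$ is true, then the clauses for a child $w$ make one of $w,w'$ false. Odd depth is symmetric, and the claim follows by induction.

(iii) At every inner node $v$, set $v$ true and $v'$ false. Each clause outside $\mathcal G$ contains both variables of some node with the same sign and is therefore satisfied. Among the $y_i$, set exactly $y_5,y_7,y_9$ true.
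\end{proof}

Consider the following tree on the nodes $0,\dots,27$, with root $0$. For $j=0,\dots,6$, node $4j$ has the children $4j+1$ and $4j+2$, and node $4j+2$ has the children $4j+3$ and $4j+4$, except that node $28$ is omitted. Thus $u=26$, which has odd depth. The seven leaves $4j+1$ have odd depth; call their variables $a_j,b_j$. The seven leaves $4j+3$ have even depth; call their variables $c_j,d_j$. With one more variable $x$, let $\mathcal P$ consist of the ten clauses
\[
\begin{array}{lllll}
\{a_1,a_2,a_3\},&\{b_1,b_2,b_3\},&\{b_1,a_2,x\},&\{b_2,a_3,a_0\},&\{b_3,a_1,a_0\},\\[2pt]
\{a_4,a_5,a_6\},&\{b_4,b_5,b_6\},&\{b_4,a_5,x\},&\{b_5,a_6,b_0\},&\{b_6,a_4,b_0\}.
\end{array}
\]
This is the ten-clause enforcer of~\cite{berman03}, again with a separate variable for each literal. Obtain $\mathcal N$ from $\mathcal P$ by replacing $a_j,b_j,x$ with $\ol{c_j},\ol{d_j},\ol x$.

By Lemma~\ref{lem:tree}(ii), a satisfying assignment of $\mathcal F_T\cup\mathcal P$ satisfies $\{\ol{a_j},\ol{b_j}\}$ for all $j$. In particular, $a_0$ or $b_0$ is false. If $x$ were false as well, the first or the second row would contradict Lemma~\ref{lem:cycle}. So $\mathcal F_T\cup\mathcal P$ forces $\{x\}$. In the same way, $\mathcal F_T\cup\mathcal N$ forces $\{\ol x\}$. Hence $\mathcal F_T\cup\mathcal P\cup\mathcal N$ is unsatisfiable. By Lemma~\ref{lem:tree}(i), all of its $9+2\cdot28+1$ variables have pattern $(2,2)$, and it has $13+1+2\cdot27+20$ distinct clauses.

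\begin{prop}\label{prop:66}
\MS-$(2,2)$ has an unsatisfiable instance with $66$ variables and $88$ clauses.
\end{prop}

We do not know whether this size is optimal. Zhang, Peitl and Szeider~\cite{zhang24} showed that $20$ clauses, and hence $15$ variables, are needed even without monotonicity.

The tree also gives a small reduction from \textsc{3-Sat}-$(2,2)$. Let $F$ be an instance with $n>0$ variables. Since $3|F|=4n$, the number $n$ is divisible by $3$. Start from a single root and repeat the following $n/3$ times: choose a leaf, give it two children, and give each of these two children. The resulting tree has $2n+1$ nodes and $n+1$ leaves, all of even depth. Deleting one leaf gives a tree $T$ as in Lemma~\ref{lem:tree}, with $2n$ nodes and $n$ leaves.

Assign to each variable $z$ of $F$ its own leaf $v$, and replace the literals $z$ and $\ol z$ in $F$ by $\ol v$ and $\ol{v'}$, respectively. Together with $\mathcal F_T$, this is an instance of \MS-$(2,2)$ by Lemma~\ref{lem:tree}(i). If it is satisfied, then at most one of $\ol v,\ol{v'}$ is true by~(ii), and giving $z$ the value of $\ol v$ satisfies $F$. Conversely, given a satisfying assignment of $F$, we give $\ol v$ and $\ol{v'}$ the values of $z$ and $\ol z$ and apply~(iii). This proves the following theorem.

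\begin{thm}
An instance of \textsc{3-Sat}-$(2,2)$ with $n>0$ variables can be transformed in polynomial time into an equisatisfiable instance of \MS-$(2,2)$ with $4n+9$ variables.
\end{thm}

For comparison, the reduction in~\cite[Sec.\,4]{doecker19} takes three copies of the input and adds $32$ variables for each mixed clause of each copy, which gives up to $131n$ variables.

\appendix

\section{Proof that $\mathcal G(r,r')$ forces $\{r,r'\}$}\label{app:proof}

In~\cite{doecker19} this fact is certified by a SAT solver. Suppose that $\mathcal G(r,r')$ is satisfied with $r$ and $r'$ false. Then each of the pairs $\{y_1,y_2\}$, $\{y_3,y_4\}$, $\{y_5,y_6\}$, $\{y_7,y_8\}$ contains a true variable. There are four cases.
\begin{itemize}
\item $y_5$ and $y_8$ are true. Then, in turn, $y_1$ is false, $y_2$ is true, $y_4$ is false, $y_3$ is true and $y_7$ is false. This violates $\{y_1,y_4,y_7\}$.
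\item $y_5$ is true and $y_8$ is false. Then $y_7$ is true, $y_3$ is false, and $y_4,y_9$ are true. This violates $\{\ol{y_4},\ol{y_7},\ol{y_9}\}$.
\item $y_5$ is false and $y_8$ is true. Then $y_6$ is true. If $y_2$ were true, both $y_3$ and $y_4$ would be false. So $y_2$ is false and $y_1,y_9$ are true. This violates $\{\ol{y_1},\ol{y_6},\ol{y_9}\}$.
\item $y_5$ and $y_8$ are false. Then $y_6,y_7$ are true. If $y_9$ is true, then $y_1,y_4$ are false, and so $y_2,y_3$ are true. If $y_9$ is false, its two positive clauses make $y_2,y_3$ true. Either way $\{\ol{y_2},\ol{y_3},\ol{y_6}\}$ is violated. \qed
\end{itemize}

\section{The instance with 66 variables}

We list the instance of Proposition~\ref{prop:66} in Python notation. The variable $y_i$ has number $i$, node $k$ has the numbers $2k+10$ and $2k+11$, and $x$ has number $66$.

\medskip
{\scriptsize\raggedright\noindent
[[10, 1, 2], [10, 3, 4], [11, 5, 6], [11, 7, 8], [1, 4, 7], [2, 5, 9], [3, 8, 9], [-1, -5, -8], [-1, -6, -9], [-2, -3, -6], [-2, -4, -8], [-3, -5, -7], [-4, -7, -9],
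[-10, -12, -13], [-11, -12, -13], [-10, -14, -15], [-11, -14, -15], [14, 16, 17], [15, 16, 17], [14, 18, 19], [15, 18, 19],
[-18, -20, -21], [-19, -20, -21], [-18, -22, -23], [-19, -22, -23], [22, 24, 25], [23, 24, 25], [22, 26, 27], [23, 26, 27],
[-26, -28, -29], [-27, -28, -29], [-26, -30, -31], [-27, -30, -31], [30, 32, 33], [31, 32, 33], [30, 34, 35], [31, 34, 35],
[-34, -36, -37], [-35, -36, -37], [-34, -38, -39], [-35, -38, -39], [38, 40, 41], [39, 40, 41], [38, 42, 43], [39, 42, 43],
[-42, -44, -45], [-43, -44, -45], [-42, -46, -47], [-43, -46, -47], [46, 48, 49], [47, 48, 49], [46, 50, 51], [47, 50, 51],
[-50, -52, -53], [-51, -52, -53], [-50, -54, -55], [-51, -54, -55], [54, 56, 57], [55, 56, 57], [54, 58, 59], [55, 58, 59],
[-58, -60, -61], [-59, -60, -61], [-58, -62, -63], [-59, -62, -63], [62, 64, 65], [63, 64, 65], [62, 63, 6],
[20, 28, 36], [21, 29, 37], [21, 28, 66], [29, 36, 12], [37, 20, 12], [44, 52, 60], [45, 53, 61], [45, 52, 66], [53, 60, 13], [61, 44, 13],
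[-24, -32, -40], [-25, -33, -41], [-25, -32, -66], [-33, -40, -16], [-41, -24, -16], [-48, -56, -64], [-49, -57, -65], [-49, -56, -66], [-57, -64, -17], [-65, -48, -17]]\par}

\end{document}
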